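# Learning Temporal Probability-Raising Causes in Markov Decision Processes with Randomized Monitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning methods for probability-raising causes in Markov decision processes (MDPs) return sets of states. We consider causes that are arbitrary properties of finite paths. Such a cause must raise the probability of the effect by a margin $\tau$ and precede a fraction $r$ of its occurrences, under every policy. We assume a generative model for an $n$-state MDP and a known lower bound $p$ on its nonzero transition probabilities. For $0<\epsilon<\tau$, we show that $\tilde O(n^2/(p\epsilon^6r^4))$ samples per state–action pair suffice to find, with high probability, a cause with margin $\tau-\epsilon$ and recall $(1-\epsilon)r$ whenever one with margin $\tau$ and recall $r$ exists. The learned cause is a randomized finite-state monitor that reads states and actions. The bound does not depend on a mixing time, on the probability of the effect, or on the memory of the competing cause. For fixed $\epsilon$, the running time and the monitor size are polynomial. The factor $n^2/p$ in the per-pair sample count is optimal up to logarithms.

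## 1 Introduction

Probabilistic model checking reports how likely a failure is. A probability-raising (PR) cause explains the failure by naming an earlier event that makes it more likely, however the nondeterminism is resolved (Baier et al., 2022, 2024).

Oura et al. (2026) learn such causes in unknown MDPs. Their causes are sets of states, and their sample bound depends on the mixing time of a restarted MDP. They list temporal logic formulas as causes first among their future directions. The extension matters because a state can be a warning after one history and reassuring after another. In Example 1, a simple path property has constant margin and recall, while no set of states has both positive.

Temporal causes are difficult even in a known MDP. Optimal ones need not exist, and Baier et al. (2024) leave their optimization partly open (see Section 5.1). The problem is a stochastic game with several objectives. Such games can require infinite memory, and the general approximation algorithm of Ashok et al. (2020) has no convergence rate (see Section 5.2).

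Learning adds another obstacle. A path property can run a statistical test along an exponentially long path. It can then be nearly optimal in the empirical MDP and useless in the true one (Example 2). Horizon-free perturbation bounds do not prevent this, because they deteriorate with the memory of the property (see Section 5.3).

We overcome both difficulties for causes with a positive margin, by allowing the output to be a randomized monitor of states and actions. First, we turn a certificate for $k$ linear requirements into a finite monitor that tolerates errors in the transition probabilities. The tolerated error is inverse polynomial in $k$, although the memory is exponential in $k$ (Proposition 1). Second, we obtain a polynomial-time approximation scheme that competes with all temporal causes and whose output is valid in all nearby MDPs (Theorem 1). Third, given a generative model and a lower bound $p$ on nonzero probabilities, we derive a sample bound polynomial in all parameters (Theorem 2). Its per-pair dependence on $n$ and $p$ is optimal up to logarithms (Theorem 3).

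## 2 Preliminaries

### 2.1 Markov Decision Processes and Temporal Causes

An MDP is $\mathcal M=(S,A,s_I,P)$, with finite $S$ and $A$ and $n=|S|$. The effect set $E$ consists of the states without enabled actions. We assume that $E$ is reachable and $s_I\notin E$. End components are allowed.

Let $S_0=\{s:\Pr^{\min}_s(\Diamond E)=0\}$. An action is *safe* at a state if all its successors lie in $S_0$. We use three standard facts (Baier and Katoen, 2008):

- $S_0$ depends only on the transition graph, and each of its states has a safe action.
- Extremal reachability probabilities are attained by memoryless deterministic policies and are computable in polynomial time.
- Almost every run that avoids $E$ visits $S_0$ infinitely often.

An MDP $\mathcal M'$ is *$\eta$-close* to $\mathcal M$ if it differs only in its transition function and $|P'-P|\le\eta P$ entrywise. Inequalities, absolute values and exponentials of vectors are taken coordinatewise, and $\odot$ is the coordinatewise product. Inputs to algorithms are rational.

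Fix a set $S_{\rm al}\subseteq S\setminus E$ of states at which a cause may be reported. It can be used, for instance, to exclude warnings that come too late.

**Definition 1 (Monitor).** A monitor has a countable memory with an initial distribution. A round at a state $s\notin E$ proceeds as follows.

1. The monitor reads $s$ and updates its memory. If $s\in S_{\rm al}$, it may raise an alarm.
2. The policy chooses an action $a$.
3. The monitor reads $(s,a)$ and updates its memory.
4. The successor is drawn from $P(s,a,\cdot)$.

The monitor's moves may be randomized. Policies may be randomized and may use the entire past, including the memory and the alarm. We write $C$ for the event that an alarm is raised, and $I_C,I_E$ for the indicators of $C$ and $\Diamond E$.

Every set of finite paths ending in $S_{\rm al}$, regular or not, defines a deterministic monitor. A finite monitor describes a set of states in its product with the MDP.

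**Definition 2 (Temporal cause).** For $\tau,r\in(0,1]$, a monitor is a *$(\tau,r)$-cause* if every policy satisfies

$$\textbf{(T1)}\ \ \Pr(C\wedge\Diamond E)\ge(\Pr(\Diamond E)+\tau)\Pr(C),\qquad \textbf{(T2)}\ \ \Pr(C\wedge\Diamond E)\ge r\Pr(\Diamond E).$$

Condition (T1) says that $\Pr(\Diamond E\mid C)\ge\Pr(\Diamond E)+\tau$ whenever $\Pr(C)>0$. This is the global PR condition of Baier et al. (2024) with a margin. For $C=\Diamond c$, it is condition (C1) of Oura et al. (2026) with a margin. Condition (T2) bounds the recall. Together they give $0<\Pr(C)<1$ under every policy that can reach $E$, so the cause is not vacuous. Both conditions also bind policies under which $C$ or $\Diamond E$ is arbitrarily rare.

### 2.2 Problem Setting

The learner knows $S$, $s_I$, $S_{\rm al}$, the enabled actions, and a lower bound $p$ on the nonzero transition probabilities. It can draw independent samples from any $P(s,a,\cdot)$.

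**Problem 1.** Given $0<\epsilon<\tau\le1$, $r\in(0,1]$ and $\delta\in(0,1)$, return a monitor or "none" so that both statements below hold with probability at least $1-\delta$.

- A returned monitor is a $(\tau-\epsilon,(1-\epsilon)r)$-cause in $\mathcal M$.
- If $\mathcal M$ has a $(\tau,r)$-cause, then a monitor is returned.

## 3 Cause Learning Methodology

We first treat linear requirements on the joint distribution of $(I_C,I_E)$. We then express (T1) and (T2) by $O(1/\epsilon)$ such requirements. All proofs are in Appendix A.

### 3.1 Robust Monitors for Linear Requirements

Fix $k\ge2$ and $\gamma,\sigma\in(0,1/50]$. Here $\gamma$ is a relative error and $\sigma$ is an additive error, which will be exponentially small.

**Definition 3 (Payoff system).** A payoff system consists of $g:\{0,1\}^2\to[-1,1]^k$ and $w:\{0,1\}\to[\sigma,2]^k$ such that
$$g(c,e)+\sigma\mathbf 1\le w(e)\ \text{ for all }c,e,\qquad g(1,0)\le g(0,0).$$
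A run earns $g(I_C,I_E)$. Its *relaxed payoff* is $\tilde g=g+10\gamma(2w-g)\in[-1,2]^k$. We set
$$h(s)_i=\min_\pi\mathbb E^\pi_s\,w_i(I_E),\qquad z(s)_i=\min_\pi\mathbb E^\pi_s\,g_i(1,I_E).$$

The vector $z(s)$ is guaranteed by an alarm at $s$. The vector $h(s)\ge z(s)+\sigma\mathbf 1$ sets the scale of the errors that are affordable at $s$.

**Definition 4 (Certificate).** Let $\Gamma\subset\mathbb R_{>0}^k$ be finite. Consider nonempty finite sets $Y_s\subset\mathbb R^k$, with $Y_s=\{g(0,1)\}$ for $s\in E$. Put
$$V_s(\beta)=\max_{y\in Y_s}\beta\cdot y,\qquad U_s(\beta)=\begin{cases}\max\{V_s(\beta),\ \beta\cdot z(s)\}&s\in S_{\rm al},\\ V_s(\beta)&\text{otherwise.}\end{cases}$$
The family $(Y_s)$ is a *certificate on $\Gamma$* if:

1. every $y\in Y_s$ satisfies $-\mathbf 1\le y\le h(s)-\sigma\mathbf 1$, and also $y\le g(0,0)$ when $s\in S_0$;
2. $V_s(\beta)\le\sum_{s'}P(s,a,s')U_{s'}(\beta)$ for all enabled $(s,a)$ and all $\beta\in\Gamma$.

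Intuitively, $Y_s$ lists the payoffs that can be promised at $s$ if no alarm is raised there. The promises are checked only in the directions of $\Gamma$.

**Lemma 1.** A certificate that maximizes all values $V_s(\beta)$, $\beta\in\Gamma$, simultaneously exists. It is computable in time polynomial in the sizes of $\mathcal M$, the payoff system and $\Gamma$.

The next proposition is the main technical step. Let $B=[\sigma,1]^k$ and $T=k\ln(1/\sigma)/\gamma$.

**Proposition 1 (Robust Monitors).** There are a set $\Gamma$ of size $T^{O(k)}$ and a number $\eta=\Omega(\gamma^2/(nk\ln T))$, depending only on $n,k,\gamma,\sigma$, with the following property. From any certificate on $\Gamma$, one can compute in polynomial time the rules of a monitor with memory set $J\subseteq\Gamma$, together with vectors $y(s,j)$. For every $b\in B$, every $\eta$-close MDP and every policy:

1. If the run starts at $s$ with memory $j$, then $\mathbb E[b\cdot\tilde g]\ge b\cdot y(s,j)$.
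2. We have $b\cdot y(s,j)\le(1+\gamma)\,b\cdot h(s)$. Before the alarm, a round at a state outside $S_{\rm al}$ does not decrease the expectation of $b\cdot y$, whichever action is played.
3. Suppose $v\le0$ and $U_s(\beta)\ge\beta\cdot v$ on $\Gamma$. Then one can compute a distribution of $j$, independent of $b$, with $\mathbb E[b\cdot y(s,j)]\ge b\cdot v$.

Runs have unbounded length, so the monitor cannot afford a fixed loss per round, however small. The proof combines two devices. A concave transformation of the certificate creates a surplus proportional to the variation of its values in each round. A linear rule then converts values into promise vectors so that this surplus pays for both the finite memory and the error in $P$.

### 3.2 Synthesis of Temporal Causes

Given $p,\tau,r,\epsilon$, set
$$\gamma=\frac{\epsilon r}{200},\quad \ell=\lceil4/\epsilon\rceil,\quad k=\ell+2,\quad \nu=\frac{\gamma\epsilon}{4}\Big(\frac p2\Big)^{n},\quad \sigma=\frac{\nu^2}{18k}.$$
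For each threshold $\lambda\in\{1/\ell,2/\ell,\dots,1\}$, choose a weight $\omega_\lambda\in[0,1]$ that is a multiple of $1/\lceil3/(\gamma\epsilon)\rceil$. The payoff system has a recall coordinate, a precision coordinate, and one coordinate per threshold:
$$
\begin{aligned}
g_{\rm rec}&=I_E(I_C-r),\qquad g_{\rm pre}=I_C(I_E-\tau),\qquad w_{\rm rec}=w_{\rm pre}=I_E+\sigma,\\
g_\lambda&=\tfrac12\big[\omega_\lambda I_C(I_E-\lambda-\tau)+(1-\omega_\lambda)(\lambda-I_E)+\gamma\epsilon\big],\\
w_\lambda&=\tfrac12\big[\omega_\lambda I_E+1-\omega_\lambda+\gamma\epsilon\big]+\sigma .
\end{aligned}\tag{1}
$$
These satisfy Definition 3. Up to the tolerance $\gamma\epsilon$, the requirement $\mathbb Eg_\lambda\ge0$ forces either $\Pr(\Diamond E)\le\lambda$ or $\Pr(\Diamond E\mid C)\ge\lambda+\tau$.

Policies that almost avoid $E$ need separate care. Call a path *quiet* if $s_I\in S_0$ and all its actions are safe. We add one bit to the state to record whether the path is quiet. The monitor can maintain this bit. Let $Q$ be the set of reachable quiet states.

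Let $b^i\in B$ have entry $1$ in coordinate $i$ and $\sigma$ elsewhere. Let $v^0$ have entry $0$ in the recall and precision coordinates and $-1$ elsewhere.

**Algorithm 1: Synthesize$(\mathcal M,p,\tau,r,\epsilon)$**

1. Add the quiet bit and remove $Q$ from $S_{\rm al}$.
2. For each choice of weights, compute the certificate of Lemma 1 for (1), on the set $\Gamma$ of Proposition 1. Test whether, for all $\beta\in\Gamma$,
$$U_{s_I}(\beta)\ge0\quad\text{and}\quad U_s(\beta)\ge\beta\cdot v^0\ \text{ for all }s\in Q.\tag{2}$$
3. If no choice passes, return "none".
4. Otherwise take the monitor of Proposition 1 for a choice that passes. Initialize it by part 3 with $v=0$.
5. Add the following rule and return the monitor. Suppose an unsafe action is chosen at $s\in Q$, and $b^i\cdot y(s,j)<-\nu$ for some $i\in\{{\rm rec},{\rm pre}\}$. Then redraw $j$ by part 3 with $v=v^0$ before processing the action.

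Write $L=n\ln(4/p)/(\epsilon r)$.

**Theorem 1 (Robust Synthesis).** Let $0<\epsilon<\tau\le1$ and $r\in(0,1]$. Suppose the nonzero transition probabilities of $\mathcal M$ are at least $p$. For an absolute constant $c_1>0$ and $\eta=c_1\epsilon^3r^2/(n\ln L)$:

1. If $\mathcal M$ has a $(\tau,r)$-cause, then Algorithm 1 returns a monitor.
2. A returned monitor is a $(\tau-\epsilon,(1-\epsilon)r)$-cause in every MDP that is $\eta$-close to $\mathcal M$.
3. The monitor is randomized and has $L^{O(1/\epsilon)}$ memory states. The running time is $L^{O(1/\epsilon)}$ times a polynomial in the input size.

### 3.3 Probably Approximately Correct Temporal Cause Learning

The learner draws $N$ samples from every enabled pair and forms the empirical MDP $\hat{\mathcal M}$. It returns the result of
$$\text{Synthesize}\big(\hat{\mathcal M},\ p/2,\ \tau-\epsilon/2,\ (1-\epsilon/2)r,\ \epsilon/2\big).$$

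**Theorem 2 (Sample Complexity).** In the setting of Section 2.2, this learner solves Problem 1 with
$$N=O\!\left(\frac{n^2\ln^2L}{p\,\epsilon^6r^4}\,\ln\frac{2n|A|}{\delta}\right).$$
Any monitor it returns is randomized and has $L^{O(1/\epsilon)}$ memory states. Its running time is $L^{O(1/\epsilon)}$ times a polynomial in $N$ and the input size.

**Theorem 3 (Lower Bound).** Let $p\le1/8$, let $n$ be sufficiently large, and take $(\tau,r,\epsilon,\delta)=(2/5,1,1/5,1/10)$. Suppose a learner solves Problem 1 on all $n$-state MDPs with two actions and nonzero probabilities at least $p$, drawing at most $N$ samples from each pair. Then $N=\Omega(n^2/(p\ln^2n))$. This holds even if the learner is adaptive and knows the transition graph.

**Remark 1 (Maximizing recall).** The good event in the proof of Theorem 2 concerns only the closeness of $\hat{\mathcal M}$ and $\mathcal M$. The same samples therefore serve every recall target in $[r,1]$. Try $r$ and the powers of $1-\epsilon$ above it, and keep the largest target that succeeds. If a $(\tau,r^*)$-cause with $r^*\ge r$ exists, the result has margin $\tau-\epsilon$ and recall at least $(1-\epsilon)^2r^*$.

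## 4 Examples

In both examples $S_{\rm al}=S\setminus E$.

**Example 1 (States do not suffice).** At $s_I$, action $a$ leads to $s_1$ or $s_2$, and action $b$ leads to $s_2$ or $s_3$, each with probability $1/2$. The state $s_1$ loops forever. The state $s_2$ leads to $E$ or $s_1$ with equal probability, and $s_3$ leads to $E$.

Let $C$ be "$a$ is followed by $s_2$, or $s_3$ is visited". If $b$ is played with probability $x$, then
$$\Pr(C)=\tfrac12,\qquad \Pr(C\wedge\Diamond E)=\tfrac{1+x}4,\qquad \Pr(\Diamond E)=\tfrac{1+2x}4.$$
So $C$ is a $(1/4,2/3)$-cause.

No set of states is a $(\tau,r)$-cause with $\tau,r>0$. Positive recall under $a$ forces the set to contain $s_I$ or $s_2$. If it contains $s_I$, or both $s_2$ and $s_3$, it is visited surely under $b$. Otherwise it is visited under $b$ exactly when $s_2$ is, and this lowers the probability of $E$ from $3/4$ to $1/2$.

**Example 2 (Empirical quality is not enough).** Consider a Markov chain with states $0,\dots,m$, started at $0$. Each state $i<m$ advances to $i+1$ or returns to $0$. It advances with probability $x$ if $i=0$, and $1/2$ otherwise. From $m$, a fair coin leads to a sink or to a state $c$ followed by $E$.

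Let $\hat x\in(0,1)$ be an estimate with $|x-\hat x|\ge2^{-m/5}$. Let $C$ be "$c$ is visited, or the advance frequency in the first $\lceil2^{m/2}\rceil$ steps from $0$ is closer to $x$ than to $\hat x$". With probability $1-o(1)$ that many steps from $0$ occur, and by Hoeffding's inequality the test identifies the chain. Thus $C$ is a $(1/2-o(1),1)$-cause under $\hat x$, which is nearly optimal. Under $x$ it has probability $1-o(1)$ and margin $o(1)$.

## 5 Related Works

### 5.1 Probability-Raising Causes

Baier et al. (2022) introduced PR causes for MDPs. Baier et al. (2024) extended them to regular co-safety properties of state sequences. For the global condition, they place checking a given cause in coNP, show that recall-optimal causes need not exist, and leave f-score optimization open. Theorem 1 approximates the best recall at a given positive margin, with a monitor from a larger class as output.

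Oura and Ito (2025) and Oura et al. (2026) study state-based causes in uncertain and unknown MDPs. The latter aim at an exact classification of states. Our guarantee is approximate and ranges over all path properties. Heck et al. (2026) study a different kind of cause, a partial policy.

### 5.2 Games with Several Objectives

Definition 4 is a relaxation, in finitely many directions, of the set-valued Bellman operator of Chen et al. (2013a). Storing a promised payoff vector in a randomly updated memory follows Chen et al. (2013b). Ashok et al. (2020) approximate general multi-objective reachability games without a bound on the rate.

We use the fact that the monitor affects the payoff only once, when it raises the alarm. Learning needs two properties that these works do not supply: errors relative to rare events, and one strategy that is valid for all nearby transition functions.

### 5.3 Learning-Based Verification and Perturbation Bounds

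PAC statistical model checking estimates the value of a given property (Ashok et al., 2019). Solan (2003) proved horizon-free continuity of single-objective values under relative perturbations, and Lemma 2 is an elementary bound of that kind. Applying such a bound to the product with our monitor would give a sample count exponential in $1/\epsilon$. Proposition 1 avoids this loss.

Three other ideas are borrowed. Lemma 1 uses strategy iteration (Hoffman and Karp, 1966). Lemma 3 uses smoothing by Laplace noise, as in follow-the-perturbed-leader (Kalai and Vempala, 2005). Theorem 3 uses moment matching (Lepski et al., 1999; Cai and Low, 2011).

## 6 Conclusion

Given a generative model and a lower bound on nonzero probabilities, randomized finite monitors learned from polynomially many samples compete with all temporal PR causes of a given positive margin and recall. No mixing time enters the bound. We do not know whether a deterministic output can compete with all deterministic causes at this cost, or whether a similar result holds for monitors that cannot read actions. The optimal dependence on $\epsilon$ and $r$ also remains open.

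## Appendix A: Proofs of Theorems and Propositions

### A.1 Proof of Lemma 1

For $R\subseteq S_{\rm al}\times\Gamma$, let $\mathrm{LP}(R)$ be Definition 4 with $U_s(\beta)$ replaced by $\beta\cdot z(s)$ on $R$, and by $V_s(\beta)$ elsewhere. This is a linear program. It has one vector $y_{s,\beta}$ per pair, with $V_s(\beta)=\beta\cdot y_{s,\beta}\ge\beta\cdot y_{s,\beta'}$ for all $\beta'\in\Gamma$.

Taking $Y_s=\{-\mathbf 1\}$ outside $E$ is feasible, and the union of two feasible families is feasible. Hence maximizing $\sum_{s,\beta}V_s(\beta)$ gives the greatest solution.

Start with $R=S_{\rm al}\times\Gamma$. Solve $\mathrm{LP}(R)$, remove from $R$ all pairs with $V_s(\beta)\ge\beta\cdot z(s)$, and repeat until no pair is removed. The previous solution stays feasible, so $V$ never decreases. After at most $n|\Gamma|+1$ programs, $R$ is exactly the set of pairs in $S_{\rm al}\times\Gamma$ with $V_s(\beta)<\beta\cdot z(s)$. The final family $Y$ is therefore a certificate.

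Let $Y'$ be another certificate, with functions $V',U'$. Replacing it by $Y'\cup Y$, we may assume $V'\ge V$. Then $U'=V'$ at all pairs of $S\times\Gamma$ outside $R$. For $t\in[0,1]$ put
$$V^t=(1-t)V'-t\|\beta\|_1,\qquad U^t=(1-t)U'-t\|\beta\|_1.$$
Take the least $t$ such that $U^t_s(\beta)\le\beta\cdot z(s)$ on $R$. It exists because $z\ge-\mathbf 1$. The sets $(1-t)Y'_s-t\mathbf 1$, for $s\notin E$, are then feasible for $\mathrm{LP}(R)$. Hence $V^t\le V$.

If $t>0$, minimality gives a pair in $R$ with $U^t_s(\beta)=\beta\cdot z(s)<U'_s(\beta)$. At that pair $U'=V'$, so $V^t_s(\beta)=\beta\cdot z(s)>V_s(\beta)$, a contradiction. Thus $t=0$ and $V'\le V$. ∎

### A.2 Two Auxiliary Lemmas

When $(s,a)$ is fixed, $\mathbb E$ and $\mathbb E'$ denote expectation over the successor $s'$ under $P$ and $P'$.

**Lemma 2.** Let $f:S\to\mathbb R$ satisfy $\mathbb Ef(s')\ge f(s)$ for every enabled $(s,a)$. Define
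$$f^\sharp(s)=f(s)+\frac\gamma n\sum_{u\in S}\big[\max\{f(s),f(u)\}-\max\{0,f(u)\}\big].$$
Then $|f^\sharp-f|\le\gamma|f|$, and $f^\sharp\ge f$ if $f\ge0$. If $\mathcal M'$ is $\eta$-close with $\eta\le\gamma/(4n)$, then
$$\mathbb E'f^\sharp(s')-f^\sharp(s)\ge\mathbb Ef(s')-f(s).$$

*Proof.* As a function of $f(s)$, each bracket is convex, nondecreasing, 1-Lipschitz and zero at zero. This gives the first two claims.

Let $d=f(s')-f(s)$. By Jensen's inequality each bracket has a nonnegative mean increment under $P$. The bracket with $u=s$ has mean increment $\mathbb Ed_+$. So the mean increment of $f^\sharp$ is at least $\mathbb Ed+(\gamma/n)\mathbb Ed_+$. Replacing $P$ by $P'$ changes it by at most $2\eta\,\mathbb E|d|\le4\eta\,\mathbb Ed_+$. ∎

For the next lemma, fix $\theta\in(0,1/50]$ and a large absolute constant $c_0$. Set
$$\frac1\rho=\Big\lceil\frac{c_0}\gamma\ln\frac k{\gamma\theta}\Big\rceil,\qquad\Lambda=\frac{4k}\rho,\qquad\xi=\frac{\gamma^2\theta^2}{10^4k^2\Lambda^3}.$$
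Let $\Gamma$ consist of the points of $[\sigma/2,2]^k$ whose coordinates are integer powers of $1+\xi$. Let $J=\Gamma\cap B$ and $\Pi(\beta)=\prod_i\beta_i^{1/k}$.

A *cost function* is a concave, positively homogeneous map $H:\mathbb R^k_{>0}\to\mathbb R_{>0}$. It is nondecreasing, so $H(\beta\odot e^\zeta)/H(\beta)$ lies between $e^{-\|\zeta\|_\infty}$ and $e^{\|\zeta\|_\infty}$. Call $F:\Gamma\to\mathbb R$ *regular* if $e^{-\xi}F^*\le F\le F^*$ on $\Gamma$, where $F^*=H^{1-\theta}\Pi^\theta$ for some cost function $H$.

**Lemma 3.** There are rational vectors $K_j(\beta)$, for $j\in J$ and $\beta\in\Gamma$, computable in time polynomial in the size of $\Gamma$, with the following properties. Write $X_j(F)=\sum_\beta F(\beta)K_j(\beta)$.

(a) Any $\beta,\beta'$ in the support of $K_j$ satisfy $\beta\ge(1-\gamma)\beta'$.

(b) Suppose $F$ is regular, $b\in B$, and $j$ minimizes $b\cdot X_j(F)$. Then the numbers $\mu(\beta)=b\cdot K_j(\beta)$ satisfy
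$$b\cdot|K_j(\beta)|\le\Lambda\mu(\beta),\qquad(1-\gamma)b\le\sum_\beta\mu(\beta)\beta\le b.$$
In particular, $\mu\ge0$.

*Proof.* **Construction.** Let $\zeta_1,\dots,\zeta_k$ be independent, with density $e^{-|x|/\rho}/(2\rho)$. Put
$$\kappa_i=\frac1k+\frac1\rho\Big(\operatorname{sgn}\zeta_i-\frac1k\sum_l\operatorname{sgn}\zeta_l\Big).$$
Then $\sum_i\kappa_i=1$ and $\|\kappa\|_1\le1+k/\rho\le\Lambda/2$.

Let $[\zeta]$ be $\zeta$ rounded toward zero to multiples of $\ln(1+\xi)$, and let $\mathcal G$ be the event $\|[\zeta]\|_\infty\le\gamma/8$. Define
$$K_j(\beta)_i=\frac{1-\gamma/2}{j_i}\ \mathbb E\big[\kappa_i\,;\ \mathcal G,\ j\odot e^{[\zeta]}=\beta\big].$$
These numbers are rational because $1/\rho$ is an integer. On $\mathcal G$ the point $j\odot e^{[\zeta]}$ lies in $\Gamma$, and (a) holds. For large $c_0$,
$$\mathbb E\big[e^{\|\zeta\|_\infty};\ \mathcal G^c\big]\le4ke^{-\gamma/(8\rho)}\le\xi.\tag{3}$$

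**$X_j(F)$ approximates a gradient.** Let $\bar F(b)=\mathbb EF^*(b\odot e^\zeta)$. Then $\bar F=\bar H^{1-\theta}\Pi^\theta$, where
$$\bar H(b)=\Big(\mathbb E\big[H(b\odot e^\zeta)^{1-\theta}\,\Pi(e^\zeta)^\theta\big]\Big)^{1/(1-\theta)}.$$
By the reverse Minkowski inequality, $\bar H$ is a cost function. Differentiating the density shows that $\bar F$ is continuously differentiable, with $b_i\partial_i\bar F(b)=\mathbb E[F^*(b\odot e^\zeta)\operatorname{sgn}\zeta_i]/\rho$. Euler's identity $b\cdot\nabla\bar F(b)=\bar F(b)$ now gives
$$j_i\partial_i\bar F(j)=\mathbb E[F^*(j\odot e^\zeta)\kappa_i].$$
The factor $\Pi^\theta$ gives $j_i\partial_i\bar F(j)\ge\theta\bar F(j)/k$.

On $\mathcal G$, replacing $F^*(j\odot e^\zeta)$ by $F(j\odot e^{[\zeta]})$ causes a relative error of at most $3\xi$. By (3), the expectation of $F^*(j\odot e^\zeta)$ over $\mathcal G^c$ is at most $\xi F^*(j)\le2\xi\bar F(j)$. After multiplication by $\kappa_i$, the total error is at most $3\Lambda\xi\bar F(j)$. With $\xi_1=3k\Lambda\xi/\theta$, we obtain
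$$(1-\xi_1)\nabla\bar F(j)\le\frac{X_j(F)}{1-\gamma/2}\le(1+\xi_1)\nabla\bar F(j).\tag{4}$$

**The minimizer is almost parallel to $b$.** Write $b=\alpha\,t\odot j$, where $\alpha>0$ and the entries of $t$ have mean $1$. Concavity and homogeneity give $b\cdot\nabla\bar H(j)\ge\bar H(b)$. By the weighted AM–GM inequality,
$$b\cdot\nabla\bar F(j)\ge\bar F(j)\Big[(1-\theta)\frac{\bar H(b)}{\bar H(j)}+\theta\alpha\Big]\ge\bar F(b)\,\Pi(t)^{-\theta}.$$
There is $j'\in J$ with $b\le j'\le(1+\xi)b$. It satisfies $b\cdot\nabla\bar F(j')\le\bar F(j')\le(1+\xi)\bar F(b)$. Minimality of $j$ and (4) therefore give $-\theta\ln\Pi(t)\le4\xi_1$, that is,
$$\sum_i(t_i-1-\ln t_i)\le\frac{4k\xi_1}\theta=\frac{12\gamma^2}{10^4\Lambda^2}.$$
Since $x-1-\ln x\ge\min\{(x-1)^2,1\}/4$, every $|t_i-1|$ is at most $\gamma/(8\Lambda)$.

**Conclusion.** It follows that $|t\cdot\kappa-1|\le\gamma/16$ and $t\cdot|\kappa|\le\Lambda\,t\cdot\kappa$. This proves the first inequality of (b). For the second,
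$$\frac1{b_i}\sum_\beta\mu(\beta)\beta_i=\frac{1-\gamma/2}{t_i}\ \mathbb E\big[(t\cdot\kappa)\,e^{[\zeta]_i};\ \mathcal G\big].$$
This lies in $[1-\gamma,1]$ by the bounds on $t_i$ and $t\cdot\kappa$, because $|[\zeta]_i|\le\gamma/8$ on $\mathcal G$ and $\Pr(\mathcal G)\ge1-\xi$. ∎

### A.3 Proof of Proposition 1

Apply Lemma 3 with $\theta=\gamma/\lceil\ln(12k/\sigma^2)\rceil$, and set $\eta=\gamma/(4n\Lambda)$. The stated bounds on $|\Gamma|$ and $\eta$ follow.

**Step 1: Transforming the certificate.** Put
$$G_s(\beta)=\beta\cdot h(s)-U_s(\beta),\qquad G^\circ_s(\beta)=\beta\cdot h(s)-V_s(\beta).$$
Each is a minimum of linear functions with coefficients in $[\sigma,3]$. So it is a cost function with values in $\mathcal I_\beta=[\sigma\|\beta\|_1,3\|\beta\|_1]$. For $v\in\mathcal I_\beta$ define
$$\chi_\beta(v)=(1-\gamma)v+\frac\gamma n\sum_{u\in S}\min\{v,G^\circ_u(\beta)\},\qquad\phi^*_\beta(v)=v^{1-\theta}(\sigma\Pi(\beta))^\theta.$$
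The map $\chi_\beta$ sends $\mathcal I_\beta$ into itself. For $\beta\in\Gamma$, the ratio $\sigma\Pi(\beta)/v$ lies in $[\sigma^2/(12k),1]$. Hence both maps take values in $[(1-\gamma)v,v]$.

To keep the arithmetic exact, we replace $\phi^*_\beta$ by a piecewise linear function. Take its tangents along a geometric grid of ratio $e^{\xi/2}$ in $\mathcal I_\beta$. Make their coefficients rational by scaling them by factors in $[e^{-\xi},e^{-\xi/2}]$. Let $\phi_\beta$ be the minimum of these lines. It is concave, has slopes in $[1/2,1]$, and satisfies $e^{-\xi}\phi_\beta^*\le\phi_\beta\le\phi_\beta^*$.

For $\beta\in\Gamma$ define
$$\psi_\beta=\phi_\beta\circ\chi_\beta,\qquad F_s(\beta)=\psi_\beta(G_s(\beta)),\qquad F^\circ_s(\beta)=\psi_\beta(G^\circ_s(\beta)).$$
The maps $\beta\mapsto\chi_\beta(G_s(\beta))$ and $\beta\mapsto\chi_\beta(G^\circ_s(\beta))$ are cost functions. So $F_s$ and $F_s^\circ$ are regular. Moreover,
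$$(1-3\gamma)G_s\le F_s\le G_s.\tag{5}$$

**Step 2: The surplus.** Fix $(s,a)$ and $\beta\in\Gamma$. Let
$$\bar d=\mathbb Eh(s')-h(s)\ge0,\qquad x=G_{s'}(\beta)-G^\circ_s(\beta),\qquad D(\beta)=F_{s'}(\beta)-F^\circ_s(\beta).$$
Definition 4 gives $\mathbb Ex\le\beta\cdot\bar d$.

The function $\psi_\beta$ is concave with slopes in $[0,1]$. The term $u=s$ makes its slope drop by at least $\gamma/(2n)$ at $G^\circ_s(\beta)$. If $\alpha\in[0,1]$ is the mean of the two one-sided slopes there, then $D\le\alpha x-\gamma|x|/(4n)$. Also $|D|\le|x|$. Therefore
$$\mathbb ED(\beta)+\frac\gamma{4n}\mathbb E|D(\beta)|\le\beta\cdot\bar d.\tag{6}$$

**Step 3: Promises.** Let $f=z+8\gamma(2h-z)$. Each coordinate of $h$ and of $f$ satisfies the hypothesis of Lemma 2. Since $|z|\le2h-z$, we have $|f|\le2(2h-z)$. Hence
$$h\le h^\sharp\le(1+\gamma)h,\qquad z+6\gamma(2h-z)\le f^\sharp\le z+10\gamma(2h-z).\tag{7}$$
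The monitor's *promise* is:

- $y(s,j)=h^\sharp(s)-X_j(F_s)$ on entering $s$ with memory $j$;
- $y^\circ(s,j)=h^\sharp(s)-X_j(F_s^\circ)$ after declining to raise the alarm at $s$;
- $f^\sharp(s)$ at every state $s$ from the alarm onward.

For $s\notin S_{\rm al}$ we have $y=y^\circ$, and the monitor keeps its memory in the first step of the round.

We repeatedly use the following consequence of the minimax theorem. Suppose finitely many vectors $x_l$ satisfy $\max_lb\cdot x_l\ge b\cdot x$ for every $b\in B$. Then one convex combination $\bar x$ of them satisfies $b\cdot\bar x\ge b\cdot x$ for all $b\in B$. A linear program with one constraint per vertex of $B$ finds it.

**Step 4: The alarm rule.** Fix $s\in S_{\rm al}$, a memory $j_0$, and $b\in B$. Let $j$ minimize $b\cdot X_j(F_s)$.

If $U_s=V_s$ on the support of $K_j$, then $b\cdot y^\circ(s,j)=b\cdot y(s,j)\ge b\cdot y(s,j_0)$.

Otherwise some $\beta_0$ in the support has $G_s(\beta_0)=\beta_0\cdot(h(s)-z(s))$. By Lemma 3(a), every $\beta$ in the support then satisfies
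$$G_s(\beta)\ge(1-\gamma)G_s(\beta_0)\ge(1-\gamma)^2\beta\cdot(h(s)-z(s)).$$
By (5) and Lemma 3(b), $b\cdot X_j(F_s)\ge(1-6\gamma)\,b\cdot(h(s)-z(s))$. By (7), $b\cdot y(s,j_0)\le b\cdot f^\sharp(s)$.

Minimax now gives a distribution over the options "raise the alarm" and "continue with memory $j$". Under it, the expected product of the promise with $b$ does not decrease, for any $b\in B$.

**Step 5: The action rule.** Fix $(s,a)$. For $j\in J$ put
$$\Delta_j=X_j(F_{s'})-X_j(F^\circ_s)=\sum_\beta D(\beta)K_j(\beta),\qquad\tilde X_j=X_j(F_s^\circ)+\mathbb E\Delta_j+\eta\,\mathbb E|\Delta_j|.$$
In every $\eta$-close MDP, $\mathbb E'X_j(F_{s'})\le\tilde X_j$.

Given $b\in B$, let $j$ minimize $b\cdot X_j(F_s^\circ)$. By Lemma 3(b) and (6),
$$b\cdot\big(\tilde X_j-X_j(F^\circ_s)\big)\le\sum_\beta\mu(\beta)\big(\mathbb ED(\beta)+\eta\Lambda\,\mathbb E|D(\beta)|\big)\le\sum_\beta\mu(\beta)\,\beta\cdot\bar d\le b\cdot\bar d.$$
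So for each current memory $j_0$, minimax gives a distribution $(q_j)$ with
$$\sum_jq_j\,b\cdot\tilde X_j\le b\cdot\big(X_{j_0}(F^\circ_s)+\bar d\big)\qquad\text{for all }b\in B.$$
The monitor draws its new memory from $(q_j)$, which does not depend on $P'$. Lemma 2 gives $\mathbb E'h^\sharp(s')\ge h^\sharp(s)+\bar d$. Hence the expectation of $b\cdot y(s',j)$ is at least $b\cdot y^\circ(s,j_0)$.

**Step 6: The limit.** Fix $b\in B$, an $\eta$-close MDP and a policy. By Steps 4 and 5, and by Lemma 2 after the alarm, the product of the promise with $b$ is a submartingale. It takes finitely many values, so it converges almost surely and in mean. For part 1, it suffices to show that the limit is at most $b\cdot\tilde g$.

Almost every run ends in $E$ or visits $S_0$ infinitely often. At $s\in E$ we have $h(s)=w(1)$ and $z(s)=g(1,1)$. At $s\in S_0$ we have $h(s)\le w(0)$ and $z(s)\le g(1,0)\le g(0,0)$. On runs with an alarm, (7) therefore bounds the limit by $b\cdot\tilde g$.

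On runs without an alarm, put $v=g(0,1)$ at $s\in E$, and let $v$ be the coordinatewise minimum of $h(s)$ and $g(0,0)$ at $s\in S_0$. In both cases $h(s)-v\ge0$ and $G_s(\beta)\ge\beta\cdot(h(s)-v)$. By (5), (7) and Lemma 3(b), every $j$ satisfies
$$b\cdot y(s,j)\le b\cdot\big[(1-4\gamma)v+5\gamma h(s)\big].$$
The bracket is at most $g+4\gamma(2w-g)\le\tilde g$, evaluated at the outcome of the run. This proves part 1.

Lemma 3(b) gives $\min_jb\cdot X_j(F_s)\ge0$. With (7) and Step 5, this proves part 2.

For part 3, we have $F_s(\beta)\le\beta\cdot(h(s)-v)$ on $\Gamma$. Hence $\min_jb\cdot X_j(F_s)\le b\cdot(h(s)-v)$, and so $\max_jb\cdot y(s,j)\ge b\cdot v$. Minimax completes the proof. ∎

### A.4 Proof of Theorem 1

The augmented MDP has at most $2n$ states. We have $k=O(1/\epsilon)$ and $T=L^{O(1)}$, and there are $L^{O(1/\epsilon)}$ choices of weights. Lemma 1 and Proposition 1 thus give part 3 and the value of $\eta$, which we may take to be at most $1/2$.

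**Part 1.** Fix a $(\tau,r)$-cause. It raises no alarm in $Q$. Otherwise some policy using only safe actions would have $\Pr(C)>0=\Pr(\Diamond E)$, contrary to (T1).

Every policy has $\mathbb Eg_{\rm rec}\ge0$ and $\mathbb Eg_{\rm pre}\ge0$. For a threshold $\lambda$, consider the pairs
$$\big(\mathbb E[I_C(I_E-\lambda-\tau)],\ \lambda-\Pr(\Diamond E)\big)$$
over all policies. They form a convex set, since policies can be mixed. By (T1), this set misses the open negative quadrant. A separating line gives a weight $\omega\in[0,1]$ for which the combination with coefficients $\omega$ and $1-\omega$ is always nonnegative. Rounding $\omega$ to the grid changes this combination by at most $\gamma\epsilon$. So for some choice of weights, $\mathbb Eg\ge0$ under every policy.

Consider the histories $\mathfrak h$ without an alarm that end at $s$, just before the policy moves, and have positive probability under some policy. Put $v(\mathfrak h)_i=\inf_\pi\mathbb E[g_i\mid\mathfrak h]$. Take the closure of the set of these vectors together with $-\mathbf 1$. Let $Y_s$ consist of one maximizer from it for each $\beta\in\Gamma$.

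Condition 1 of Definition 4 follows from the two inequalities in Definition 3. For condition 2, fix an action after $\mathfrak h$. The run next enters $E$, raises the alarm at some $s'$, or reaches another such history $\mathfrak h'$. Assign to these cases the vectors $g(0,1)$, $z(s')$ and $v(\mathfrak h')$. For each coordinate separately, the policy can continue almost optimally. So $v(\mathfrak h)$ is at most the expectation of the assigned vector. That vector has product at most $U_{s'}(\beta)$ with $\beta$. Thus $(Y_s)$ is a certificate. The same argument at the start of the run gives $U_{s_I}\ge0$ on $\Gamma$.

For $s\in Q$, take any such history $\mathfrak h$ ending at $s$. Suppose $v(\mathfrak h)_i<0$ for some $i\in\{{\rm rec},{\rm pre}\}$. Consider the policy that follows $\mathfrak h$, achieves a negative conditional payoff after it, and plays safe actions everywhere else. Runs that do not extend $\mathfrak h$ have $g_i=0$ almost surely. So $\mathbb Eg_i<0$, a contradiction. Hence $v(\mathfrak h)\ge v^0$.

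This certificate passes test (2), and so does the greatest one.

**Part 2.** Fix an $\eta$-close MDP and a policy. Put $m=2(w-\sigma\mathbf 1)-g$. Since $\tilde g\le2$ and $3k\sigma\le\nu$, every coordinate $i$ satisfies
$$g_i+10\gamma m_i\ge b^i\cdot\tilde g-\nu.\tag{8}$$

*The recall and precision coordinates.* Let $i\in\{{\rm rec},{\rm pre}\}$. Condition on a history that ends with an unsafe action at a state of $Q$. If $Q=\emptyset$, do not condition. Parts 1 and 3 of Proposition 1 and the redraw rule give $\mathbb E[b^i\cdot\tilde g]\ge-\nu$. Here we use $b^i\cdot v^0\ge-k\sigma\ge-\nu$ when a redraw occurs.

From this point the minimal probability of reaching $E$ is positive. It is attained by a memoryless deterministic policy, so it is at least $(p/2)^n\ge2\nu/\gamma$. Since $m_i\ge I_E$, inequality (8) gives a nonnegative conditional expectation of $g_i+11\gamma m_i$. Runs that stay in $Q$ have $g_i=m_i=0$. Therefore
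$$\mathbb E[g_i+11\gamma m_i]\ge0,\qquad i\in\{{\rm rec},{\rm pre}\}.\tag{9}$$

*The threshold coordinates.* For $s\in Q$ and $i\in\{{\rm rec},{\rm pre}\}$ we have $h(s)_i=\sigma$. Part 2 of Proposition 1 then gives $b^i\cdot y(s,j)\le3k\sigma$. It also shows that
$$Z=\sum_{i\in\{{\rm rec},{\rm pre}\}}\big(3k\sigma-b^i\cdot y(s,j)\big),$$
stopped when an unsafe action is chosen, is a nonnegative supermartingale. Its initial mean is at most $6k\sigma$. A redraw requires $Z>\nu$, so it has probability at most $6k\sigma/\nu=\nu/3$.

Without the redraw rule, every policy has $\mathbb E[b^\lambda\cdot\tilde g]\ge0$, and hence $\mathbb E[g_\lambda+10\gamma m_\lambda]\ge-\nu$ by (8). The two monitors agree until a redraw, and this payoff ranges over an interval of length at most $3$. So the returned monitor satisfies
$$\mathbb E[g_\lambda+10\gamma m_\lambda]\ge-2\nu\ge-\gamma\epsilon/2.\tag{10}$$

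*The cause conditions.* Write $e=\Pr(\Diamond E)$, $c=\Pr(C)$ and $t=\Pr(C\wedge\Diamond E)$. Since $m_{\rm rec}\le3I_E$, (9) gives
$$t\ge(r-33\gamma)e\ge(1-\epsilon)re.$$
This is (T2). It also gives $c\ge t\ge re/2$, so $\gamma e\le\epsilon c/100$.

Since $m_{\rm pre}\le2I_E+I_C$, (9) gives $t\ge\tau c-22\gamma e-11\gamma c\ge(\tau-\epsilon/2)c$. This proves (T1) with margin $\tau-\epsilon$ when $e\le\epsilon/2$.

When $e>\epsilon/2$, choose a threshold $\lambda\in[e-\epsilon/2,\ e-\epsilon/4]$ and write $\omega=\omega_\lambda$. From (1),
$$2m_\lambda\le2\omega(I_E+I_C)+3(1-\omega)+\gamma\epsilon.$$
Hence (10) implies
$$0\le\omega\big[t-(\lambda+\tau)c+20\gamma(e+c)+3\gamma\epsilon\big]+(1-\omega)\big[\lambda-e+30\gamma+3\gamma\epsilon\big].$$
The second bracket is at most $-\epsilon/4+33\gamma<0$. So $\omega>0$ and the first bracket is nonnegative. Using $3\gamma\epsilon\le6\gamma e$, we conclude that
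$$t\ge(\lambda+\tau)c-26\gamma e-20\gamma c\ge(e+\tau-\epsilon)c.\qquad∎$$

### A.5 Proof of Theorem 2

Let $\eta$ be the smaller of the two radii that Theorem 1 gives for the parameters $(p,\tau,r,\epsilon/2)$ and $(p/2,\ \tau-\epsilon/2,\ (1-\epsilon/2)r,\ \epsilon/2)$. Take
$$N=\Big\lceil\frac{12}{p\eta^2}\ln\frac{2n^2|A|}\delta\Big\rceil.$$
By the multiplicative Chernoff bound and a union bound, $|\hat P-P|\le\eta P/2$ holds entrywise with probability at least $1-\delta$. On this event each of $\mathcal M$ and $\hat{\mathcal M}$ is $\eta$-close to the other, and the nonzero entries of $\hat P$ are at least $p/2$.

Theorem 1 applied to $\hat{\mathcal M}$ shows that any returned monitor is a $(\tau-\epsilon,(1-\epsilon)r)$-cause in $\mathcal M$.

Suppose $\mathcal M$ has a $(\tau,r)$-cause. Theorem 1 applied to $\mathcal M$, with accuracy $\epsilon/2$, shows that $\hat{\mathcal M}$ has a $(\tau-\epsilon/2,(1-\epsilon/2)r)$-cause. So the learner returns a monitor. The bounds on size and time follow from part 3 of Theorem 1. ∎

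### A.6 Proof of Theorem 3

We use Lemma 1 of Cai and Low (2011). For every even $D$, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $D$ moments agree and whose absolute means $a_t=\int|x|\,d\nu_t$ satisfy $a_1-a_0=\Omega(1/D)$.

Let $m=\lfloor n/2\rfloor-1$, and let $D$ be the least even integer with $2^D\ge40m$. Put $M=1/(m(a_1-a_0))=O(\ln m/m)$.

**The MDPs.** The states are $-m,\dots,m$, one effect state, and an unreachable sink if $n$ is odd. The run starts at $0$. The state $-m$ loops forever. The state $m$ leads to $E$ and is the only alarm state.

Each state $i$ with $|i|<m$ has a parameter $x_i\in[-1,1]$ and two actions $\pm$. With $d=M(\pm x_i-a_0)$, the action moves up with probability $2p(1+d)$, moves down with probability $2p(1-d)$, and stays otherwise. For large $m$, these three probabilities are at least $p$. Under hypothesis $t\in\{0,1\}$, draw the $x_i$ independently from $\nu_t$.

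**The hypotheses require different answers.** The probability of reaching $m$ increases with each drift. The maximizing policy therefore uses $d_i=M(|x_i|-a_0)$. The gambler's ruin formula gives
$$\Pr{}^{\max}(\Diamond E)=\frac{\sum_{j=-m}^{-1}R_j}{\sum_{j=-m}^{m-1}R_j},\qquad R_j=\prod_{-m<i\le j}\frac{1-d_i}{1+d_i}.$$
The $d_i$ are independent, have mean $t/m$, and are $O(M)$. Since $mM^2\to0$, Kolmogorov's inequality shows that $\max_j|\ln R_j+2t(j+m)/m|\to0$ in probability. Thus $\Pr^{\max}(\Diamond E)$ tends in probability to $1/2$ under hypothesis $0$, and to $1/(1+e^{-2})>0.88$ under hypothesis $1$.

If $\Pr^{\max}(\Diamond E)\le3/5$, the alarm at $m$ is a $(2/5,1)$-cause. If $\Pr^{\max}(\Diamond E)>4/5$, there is no $(1/5,4/5)$-cause. Indeed, (T2) would force $\Pr(C)>0$ under the maximizing policy, and (T1) would then require a conditional probability above $1$. So the learner returns a monitor with probability at least $0.9-o(1)$ under hypothesis $0$, and at most $0.1+o(1)$ under hypothesis $1$.

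**The samples do not distinguish them.** Give the learner $N$ samples from every pair, from which it can simulate any adaptive rule. Let $\mathcal L_x$ be the likelihood ratio of the $2N$ samples at one state, for parameter $x$ against parameter $0$. A direct calculation under parameter $0$ gives
$$\mathbb E[\mathcal L_x\mathcal L_{x'}]=(1+\alpha xx')^{2N},\qquad0\le\alpha\le8pM^2.$$
Suppose $N\le1/(64pM^2)$. Then $2N\alpha\le1/4$, and moment matching gives
$$\mathbb E\Big(\int\mathcal L_x\,d(\nu_1-\nu_0)\Big)^2=\sum_{l>D}\binom{2N}l\alpha^l\Big(\int x^l\,d(\nu_1-\nu_0)\Big)^2\le4^{1-D}.$$
The total variation distance at one state is therefore at most $2^{-D}$. Over all states it is at most $2m2^{-D}\le1/20$. This contradicts the two output probabilities above. Hence $N>1/(64pM^2)=\Omega(n^2/(p\ln^2n))$. ∎
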